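# EFFICIENT LEARNABILITY OF TYPED CONCATENATION RULES: A TRICHOTOMY FOR REGULAR TYPES

Claude

*Autonomous unpublished manuscript*

**Abstract**

A concatenation rule is a typed EFS with one clause, which reads a record and outputs a concatenation of its fields. For every regular set $T$ of nonempty strings or XML hedges, we classify the complexity of learning, from positive examples, the concatenation rules whose variables all have type $T$. There are three cases, and it is decidable which one applies. If $T$ has no *slip*, a certain periodic ambiguity, then a consistent rule can be constructed in polynomial time. If $T$ has a slip but is numerically decipherable or commutative, then finding a consistent rule is NP-hard. Nevertheless, the translation is learnable in polynomial time by a predictor that never errs and abstains only polynomially often. For every other $T$, no such predictor exists, even with unlimited time. Moreover, if learning with errors is hard for a suitable subexponential time bound, no polynomial-time algorithm predicts these translations from random examples. Under the same assumption, DS-typed regular TEFSs with four clauses and at most two body atoms per clause are not efficiently learnable.

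*Key Words and Phrases:* Typed EFSs, XML document transformation, Positive examples, Numerically decipherable sets, Polynomial-time learnability.

## 1. Introduction

A basic step in the transformation of an XML document is to take the contents of some elements and concatenate them. An example of this step shows the result, but it does not show where one piece ends and the next begins. How much is hidden depends on the type of the pieces. In this paper, we determine the regular types for which the step is efficiently learnable.

*Elementary formal systems* (*EFSs*) were developed as a framework for learning by Arikawa et al. (1992), and Kiwata & Arikawa (1996) gave types to their variables. Sugimoto (2009) represented XML transformations by typed EFSs, called DS-RTEFSs, whose variables range over the Dyck primes $DS^1$ or the nonempty Dyck strings $DS^+$. That paper studied learning in the limit from positive examples, and left efficient and constructive learning as future work.

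Efficient learners for such transformations usually need suitably chosen examples. Lemay et al. (2010) learn top-down tree transducers from characteristic samples. Mayer et al. (2017) showed that consistency for one-state tree-to-string transducers is NP-complete, and that it is solvable in polynomial time when the sample is closed under subtrees. Gulwani (2011) synthesizes concatenations by intersecting graphs of possible decompositions, whose size can grow exponentially with the number of examples. These results do not tell which types allow learning from arbitrary examples. Nor do they tell whether outputs can be predicted when a consistent rule is hard to find, which is a different question (Pitt & Valiant (1988)).

We answer both questions for constant-free concatenation rules whose variables share one regular type $T$. The regular types include the regular languages of nonempty strings and the regular languages of nonempty hedges. They fall into three classes.

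| Class | Condition on $T$ | Finding a consistent rule | Predicting outputs | Examples |
|---|---|---|---|---|
| I | no slip | polynomial | polynomial | $DS^1$, $\{b,ba,ac,c\}$ |
| II | has a slip; numerically decipherable or commutative | NP-hard | polynomial | $\{a,aa\}$, $\{b,ba,ac,c,aaa\}$ |
| III | all others | NP-hard | hard | $DS^+$, $\{b,ba,ac,c,aa\}$ |

The last hardness result is unconditional for predictors that must never err. For prediction from random examples, it assumes that learning with errors (LWE) in dimension $\lambda$ cannot be solved in time $2^{O(\lambda^\gamma)}$ for some $\gamma>1/2$.

The positive results cover infinite types and outputs with exponentially many decompositions. They rest on a combinatorial fact: for a regular numerically decipherable type, the index of a boundary and a bounded number of following pieces confine that boundary to a bounded list of positions. In class I the list has at most one element. In class II the learner may never find out which element is right, and we show that it need not.

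We use several known ideas. Numerical decipherability is due to Weber & Head (1996). Lemma 4.1 is the usual argument on the square of a functional transducer (Béal et al. (2003)). The conversion of a short list into a polynomial equation follows Arora & Ge (2011). The templates of Section 7 are programs over a monoid in the sense of Barrington (1989). The passage from decryption to prediction follows Kearns & Valiant (1994) and Klivans & Sherstov (2009).

## 2. Preliminaries

This section defines the rules to be learned and the learning models.

### 2.1. Types and concatenation rules

Let $\Delta$ be either a finite alphabet or the set $DS^1$ of Dyck primes over a finite set of brackets. A Dyck string factors uniquely into Dyck primes, so in the second case $\Delta^+=DS^+$. We call the elements of $\Delta$ *letters*, and count lengths and positions in letters. Position $p$ of a string is the point after its first $p$ letters. Input sizes are measured in ordinary symbols.

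A *type* is a nonempty set $T\subseteq\Delta^+$. The set of products of exactly $i$ elements of $T$ is denoted by $T^i$.

**Definition 2.1.** A type $T$ is *regular* if $T=\kappa^{-1}(R)$, where $\kappa$ is a polynomial-time computable map from $\Delta$ onto a finite alphabet, applied letter by letter, and $R$ is a regular language.

For finite $\Delta$ we can take the identity as $\kappa$. For a regular hedge language, $\kappa$ maps a tree to its state in a deterministic bottom-up automaton. In particular, $DS^1$ and $DS^+$ are regular types. The type is always fixed, and constants and degrees of polynomials may depend on it.

**Definition 2.2.** A *template* of length $r\ge1$ is a string $\pi=x_{i_1}\cdots x_{i_r}$ of variables from $x_1,\dots,x_n$. A *record* is a tuple $u=(u_1,\dots,u_n)\in T^n$, and its entries are called *fields*. We put $\pi(u)=u_{i_1}\cdots u_{i_r}$. The pair $(u,\pi(u))$ is a *positive example* of $\pi$.

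This translation is defined by the *concatenation rule*
$$q([x_1][x_2]\cdots[x_n],\ \pi)\leftarrow$$
in which every variable has type $T$. For finite $\Delta$, the brackets are new symbols.

### 2.2. Learning models

A template $\pi$ is *consistent* with a pair $(u,w)$ if $\pi(u)=w$. Let $\mathrm{CONS}(T)$ be the problem of deciding whether some template is consistent with every member of a given finite set of pairs.

**Definition 2.3.** An *efficient constructive learner* receives positive examples of an unknown template in any order. After each example, it outputs a template consistent with all examples so far, in time polynomial in their total size. It changes its template at most $\mathrm{poly}(n,r)$ times.

Such a learner identifies the translation in the limit, with polynomially many errors in the sense of Pitt (1989). The next model is that of Li et al. (2008).

**Definition 2.4.** A *reliable predictor* is a deterministic algorithm that receives records in any order. On a record $u$ it either outputs $\pi(u)$ or abstains, and it is then shown $\pi(u)$. It is *efficient* if it abstains at most $\mathrm{poly}(n,r)$ times and runs in time polynomial in the size of the data received.

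**Definition 2.5.** A type $T$ is *predictable in time $\tau(N)$* if a randomized algorithm with this running time does the following for every template and every distribution on records. It is given a bound $N$ on $n$, $r$ and the sizes of the fields. After drawing independent positive examples, it receives a fresh random record $u$ and outputs $\pi(u)$ with overall probability at least $2/3$.

This is a weak form of the prediction model of Pitt & Warmuth (1990), and we use it for other classes of functions as well. Both efficient learners above give predictability in polynomial time. Indeed, if a learner fails on at most $M$ records of any sequence, we train it on a uniformly random number of examples from $\{0,\dots,3M-1\}$.

## 3. Three classes of types

This section introduces the properties of types that govern learnability.

**Definition 3.1.** Let $T$ be a type.

1. $T$ is *commutative* if $tt'=t't$ for all $t,t'\in T$.
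2. $T$ is *numerically decipherable* (*ND*) if $T^i\cap T^j=\emptyset$ whenever $i\ne j$. In this case, $\rho(w)$ denotes the number of factors of $w\in T^*$.
3. $T$ has a *slip* if there are strings $A,Z$, a nonempty string $D$, and positive integers $i,j,e$ such that
$$A,\ AD\in T^i,\qquad Z,\ DZ\in T^j,\qquad D^e\in T^+.$$

A slip lets $D$ pass from one side of an arbitrarily long product to the other: for $U=D^e$ and every $k$, we have $A\cdot U^k\cdot DZ=AD\cdot U^k\cdot Z$.

We use two standard facts (Lothaire (1983)). The elements of a commutative type are powers of a single string. If $tt'\ne t't$, then every product of $t$ and $t'$ factors uniquely over $\{t,t'\}$.

**Lemma 3.2.** *A type without a slip is ND.*

**Proof.** Suppose that $w\in T^i\cap T^j$ with $i<j$. Then both $w^i$ and $w^j$ lie in $T^{ij}$. Thus $A=Z=w^i$ and $D=w^{j-i}$ form a slip. ∎

We say that $T$ is in *class I* if it has no slip, in *class II* if it has a slip and is ND or commutative, and in *class III* if it is neither ND nor commutative. By Lemma 3.2, every type is in exactly one class, and every type in class III has a slip.

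**Example 3.3.** A slip gives two different factorizations of $ADZ$. Hence every type with unique factorization, such as $DS^1$, is in class I. The type $DS^+$ is in class III.

Let $T_1=\{b,ba,ac,c\}$. Factorization is not unique, since $b\cdot ac=ba\cdot c$. However, each element has exactly one letter other than $a$. A slip would therefore have $D\in a^+$, and no such string has a power in $T_1^+$. Thus $T_1$ is in class I.

The type $T_1\cup\{aaa\}$ has the slip $A=b$, $D=a$, $Z=c$. In any factorization, at most two letters of a maximal run $a^k$ belong to factors from $T_1$, so the run contains exactly $\lfloor k/3\rfloor$ factors $aaa$. Hence this type is ND and is in class II.

The type $T_1\cup\{aa\}$ is in class III, since $b\cdot aa\cdot c=ba\cdot ac$.

## 4. Positions of boundaries

This section shows that, for a regular ND type, each boundary in an output is nearly determined by a few pieces next to it.

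Let $T=\kappa^{-1}(R)$. Take a deterministic automaton for $R$, and let it read letters through $\kappa$. Add a new state $s$ with the same outgoing transitions as the initial state. For each transition into an accepting state, add a transition into $s$ with the same source and label. Make $s$ the only initial state and the only accepting state. Call the resulting automaton $\mathcal M$, and let $S$ be its number of states.

The accepting runs of $\mathcal M$ on $w$ correspond to the factorizations of $w$ over $T$, and a run is in $s$ exactly at the boundaries. The *count* of a run at a position is the number of transitions into $s$ made so far.

**Lemma 4.1.** *Let $T$ be regular and ND. There is an integer $h\ge1$ such that, at every position, the counts of two accepting runs on the same string differ by less than $h$.*

**Proof.** Suppose that two accepting runs on a string are in states $(q,q')$ at some position, with counts $a,a'$. Suppose that two accepting runs on another string are also in $(q,q')$ at some position, with counts $b,b'$, and that they enter $s$ a further $e,e'$ times.

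Since $T$ is ND, we have $b+e=b'+e'$. Joining the prefixes of the first pair to the suffixes of the second gives two accepting runs on one string, so $a+e=a'+e'$. Hence $a-a'=b-b'$.

The difference of the counts is therefore a function $\ell(q,q')$ of the two states. Take $h$ greater than all values $|\ell(q,q')|$. ∎

Put $c=h(S+1)$ and $d=hS2^S$. For $w\in T^+$, $j\ge0$ and $U\in T^+$, define
$$\mathrm{Pos}(w,j,U)=\{\,|A| \mid w=AUZ,\ A\in T^j,\ Z\in T^*\,\}.$$
This set is computable in polynomial time by testing the prefixes and suffixes of $w$ with $\mathcal M$. If $j+\rho(U)=\rho(w)$, then $Z$ must be empty, and the set has at most one element.

**Lemma 4.2.** *Let $T$ be regular and ND. If $U\in T^c$, then $|\mathrm{Pos}(w,j,U)|\le d$.*

**Proof.** Let $p_1<\dots<p_g$ be the elements of the set, with decompositions $w=A_tUZ_t$ and $|A_t|=p_t$. Fix an accepting run given by $w=A_gUZ_g$. Its count at $p_t$ is at most $j$, and it is greater than $j-h$ by Lemma 4.1.

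Let $Y(Z)$ be the set of states from which $Z$ can lead to $s$. Label $t$ by the state and the count of the fixed run at $p_t$, together with $Y(Z_t)$. There are at most $d$ labels. We show that no two indices $t<t'$ have the same label.

Suppose that they do. Write $A_{t'}=A_tD$, where $D$ is nonempty. From $UZ_t=DUZ_{t'}$ we obtain a string $D'$ with
$$DU=UD',\qquad Z_t=D'Z_{t'}.$$
The set $Y(D'Z)$ is determined by $Y(Z)$, and $Y(D'Z_{t'})=Y(Z_{t'})$. By induction, $Y(D'^kZ_{t'})=Y(Z_{t'})$ for every $k$. This set contains $s$, so $D'^kZ_{t'}\in T^*$.

Choose $k$ with $k|D|\ge|U|$, and consider the string
$$A_tD^kUZ_{t'}=A_tUD'^kZ_{t'}.$$
Between $p_t$ and $p_{t'}$, the fixed run makes a loop that does not increase its count. Repeating the loop gives an accepting run on this string whose count at position $p_t+k|D|$ is at most $j$. The right-hand side gives an accepting run whose count at that position is at least $j+c$. Since $c\ge h$, this contradicts Lemma 4.1. ∎

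**Lemma 4.3.** *Let $T$ be regular and have no slip. If $U\in T^c$, then $|\mathrm{Pos}(w,j,U)|\le1$.*

**Proof.** The type is ND by Lemma 3.2. Suppose that $w=AUZ=ADUZ'$, where $D$ is nonempty, $A,AD\in T^j$, and $Z,Z'\in T^*$. Write $U=V_0\cdots V_S$ with each $V_i\in T^h$. The two decompositions of $w$ give a first and a second accepting run.

We have $|V_i|>|D|$ for every $i$. Otherwise, at position $|AV_0\cdots V_i|$, the first run would have count $j+(i+1)h$ and the second would have count at most $j+ih$, contrary to Lemma 4.1.

Since $U$ is a prefix of $DU$, it is a prefix of the infinite string $D^\infty=DDD\cdots$. For each $i$, choose a multiple $m_i$ of $|D|$ with
$$|V_0\cdots V_{i-1}|\le m_i<|V_0\cdots V_i|.$$
There are $S+1$ such positions in $U$, so the first run is in the same state $q$ at two of them, say $m_a<m_b$.

Write $U=U_1U_2$ with $U_1=V_0\cdots V_a$. Let $X$ be the factor of $U$ from $m_a$ to $|U_1|$, and let $X'$ be the factor from $|U_1|$ to $m_b$. Then $X$ leads from $q$ to $s$, and $X'$ leads from $s$ to $q$. Hence $X'X\in T^+$.

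Let $E$ be the factor of $D^\infty$ of length $|D|$ that starts at $|U_1|$. By periodicity,
$$DU_1=U_1E,\qquad X'X=E^{(m_b-m_a)/|D|}.$$
The strings $AU_1$ and $AU_1E=ADU_1$ both lie in $T^i$, where $i=j+(a+1)h$. The remaining suffixes of $w$ are $U_2Z=EU_2Z'$ and $U_2Z'$, and both lie in $T^{\rho(w)-i}$. Thus $AU_1$, $E$ and $U_2Z'$ form a slip, a contradiction. ∎

**Proposition 4.4.** *The class of a type given by a finite automaton or a hedge automaton is computable.*

**Proof.** Factorizations of $w$ over $T$ correspond to factorizations of $\kappa(w)$ over $R$, and strings over the alphabet of $R$ can be lifted by choosing one preimage of each letter. Hence $T$ is ND, or has a slip, exactly when $R$ has that property.

The type $T$ is commutative exactly when $R$ is commutative and every letter occurring in $R$ has only one preimage. The first condition says that $R\subseteq z^*$, where $z$ is the primitive root of a shortest element. The second asks whether certain regular sets are singletons. Both are decidable.

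For the other properties we may assume $T=R$. Form $\mathcal M\times\mathcal M$, and keep only the pairs that lie on a path from $(s,s)$ to $(s,s)$. Weight each transition by the change in the difference of the two counts. By the proof of Lemma 4.1, $T$ is ND exactly when there is a function $\ell$ with $\ell(s,s)=0$ that changes by this weight along every transition. A graph search decides this.

If $T$ is not ND, it has a slip. Suppose that $T$ is ND, and consider the runs given by $A\cdot DZ$ and $AD\cdot Z$. Since $\rho$ is additive, $\rho(A)=\rho(AD)$ implies $\rho(Z)=\rho(DZ)$. So a nonempty $D$ satisfies the first two conditions of a slip exactly when it labels a path from some $(s,q')$ to some $(q,s)$ on which the second component enters $s$ exactly $\ell(s,q')$ times. This is an effectively regular condition on $D$.

Whether some power of a nonempty $D$ lies in $T^+$ depends only on the transition relation of $D$ in $\mathcal M$, so this condition is effectively regular too. It remains to test the intersection for emptiness. ∎

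## 5. Learning algorithms

This section gives the constructive learner for class I and the reliable predictor for classes I and II.

Let $T$ be regular and ND, and let $\pi=x_{i_1}\cdots x_{i_r}$ be the target. The first example $(u,w)$ reveals $r=\rho(w)$.

A *node* is a pair $(j,\omega)$, where $0\le j<r$ and $\omega$ is a string of $\min(c,r-j)$ variables. There are at most $rn^c$ nodes. The node is *true* if $\omega$ occurs in $\pi$ immediately after the first $j$ variables. For a record $u$, let $\omega_1(u)$ be the value of the first variable of $\omega$. For an example $(u,w)$, put
$$P(j,\omega)=\mathrm{Pos}(w,j,\omega(u)).$$
By Section 4, this set has at most $d$ elements, and at most one if $T$ has no slip. For a true node it contains $|u_{i_1}\cdots u_{i_j}|$.

**Theorem 5.1.** *Every regular type without a slip has an efficient constructive learner.*

**Proof.** Draw an edge from $(j,\omega)$ to $(j+1,\omega')$ if deleting the first variable of $\omega$ leaves a prefix of $\omega'$. The templates of length $r$ correspond to the paths from layer $0$ to layer $r-1$.

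Fix an example $(u,w)$. A node *passes* if $P(j,\omega)$ is nonempty, and its unique element is then denoted by $p(j,\omega)$. An edge *passes* if both of its ends pass and
$$p(j+1,\omega')=p(j,\omega)+|\omega_1(u)|.$$

If a template is consistent with $(u,w)$, then all nodes and edges on its path pass, because its own boundaries are the unique positions. Conversely, suppose that they all pass. Then the values of its variables occur in $w$ one directly after another. The first starts at $0$, since the prefix before it lies in $T^0$. The last ends at $|w|$, since $\rho(w)=r$. So the template is consistent.

After each example, the learner deletes the nodes and edges that do not pass. It keeps its current path if that path survives, and otherwise chooses another. The path of the target always survives. Each change of template follows a deletion, so there are at most $2rn^{c+1}$ changes. Every step takes polynomial time. ∎

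When $T$ has a slip, a boundary can have several possible positions in each example, and hence exponentially many combinations of positions over a sample. The next algorithm avoids choosing among them.

**Theorem 5.2.** *Every regular type that is ND or commutative has an efficient reliable predictor.*

**Proof.** For a record $u$, define the linear form
$$L_u(\xi)=|u_1|\xi_1+\dots+|u_n|\xi_n.$$
Let $\xi^{(j)}\in\mathbb N^n$ count the occurrences of each variable among the first $j$ variables of $\pi$. The $j$-th boundary of $\pi(u)$ is at position $L_u(\xi^{(j)})$.

Suppose first that $T$ is commutative, so that $T\subseteq z^+$ for some $z$. Then $\pi(u)$ is determined by its length $L_u(\xi^{(r)})$. If the vector $(|u_1|,\dots,|u_n|)$ is a rational linear combination of those of earlier records, the same combination of the earlier output lengths gives this length. Otherwise the predictor abstains. This happens at most $n$ times.

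Now let $T$ be ND. The predictor abstains once to learn $r$. For every node it maintains a linear space $V_{j,\omega}$ of polynomials in $\mathbb Q[\xi_1,\dots,\xi_n]$ of degree at most $d$. Initially every space is $\{0\}$. On a record $u$ it proceeds as follows.

1. Consider the integers $p$ with $0\le p\le r\max_i|u_i|$. Call $p$ *refuted* for $(j,\omega)$ if there is a univariate polynomial $g$ of degree at most $d$ such that $g(p)\ne0$ and $g(L_u(\xi))\in V_{j,\omega}$.
2. Take a blank tape. For every node $(j,\omega)$ and every $p$ not refuted for it, write $\omega_1(u)$ starting at position $p$. If $j=r-1$, write an end marker $\#$ directly after it.
3. If no cell has received two different symbols, output the string before the first $\#$.
4. Otherwise abstain and receive $w=\pi(u)$. For every node, add to the generators of $V_{j,\omega}$ the polynomial
$$F_{j,\omega}(\xi)=\prod_{p\in P(j,\omega)}\bigl(L_u(\xi)-p\bigr),$$
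where the empty product is $1$. Its degree is at most $d$.

*The predictor never errs.* For a true node $(j,\omega)$, every polynomial added to $V_{j,\omega}$ vanishes at $\xi^{(j)}$, and hence so does every element of the space. The true position $L_u(\xi^{(j)})$ is therefore never refuted. Thus the true nodes, at their true positions, write all of $\pi(u)\#$ at the beginning of the tape. If there is no conflict, Step 3 outputs $\pi(u)$.

*Each abstention enlarges a space.* Suppose that every $F_{j,\omega}$ in Step 4 already belongs to $V_{j,\omega}$. Then every $p\notin P(j,\omega)$ was refuted in Step 1, by the polynomial $g(t)=\prod_{p'\in P(j,\omega)}(t-p')$. For $p\in P(j,\omega)$, the string $\omega_1(u)$ does occur in $w$ at $p$, and it ends at $|w|$ if $j=r-1$. So everything written in Step 2 agrees with $w\#$, including what was written by false nodes. There was then no conflict, a contradiction.

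The number of abstentions is consequently at most
$$1+rn^c\binom{n+d}{d}.$$

Finally, each space is stored by generators whose coefficients have polynomial bit length. The polynomials $g$ of degree at most $d$ with $g(L_u)\in V_{j,\omega}$ form a linear space. Gaussian elimination gives a basis of it, and $p$ is refuted exactly when some basis element is nonzero at $p$. All steps take polynomial time. ∎

Both theorems hold for arbitrary records. They therefore also apply when the fields have different types contained in $T$, or when the fields are extracted from a document by given polynomial-time queries.

## 6. Hardness of constructing a rule

This section shows that every slip makes consistency hard. Regularity is not needed here.

**Theorem 6.1.** *If $T$ has a slip, then $\mathrm{CONS}(T)$ is NP-hard.*

**Proof.** A type with a slip has at least two elements.

*Case 1: $T$ is commutative.* Choose distinct $t,t'\in T$. They are powers of one string and have different lengths. We reduce from one-in-three satisfiability without negations, which is NP-complete (Garey & Johnson (1979)).

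For Boolean variables $y_1,\dots,y_n$, use template variables $x_i$ and $\bar x_i$. For a set $X$ of template variables, let $E(X,k)$ be the example whose fields are $t'$ on $X$ and $t$ elsewhere, and whose output is $t^{n-k}t'^k$. The example $E(\emptyset,0)$ forces the template to have length $n$. Given this, $E(X,k)$ says that variables from $X$ occur exactly $k$ times in total.

Take $E(\emptyset,0)$, all $E(\{x_i,\bar x_i\},1)$, and $E(\{x_i,x_j,x_l\},1)$ for each clause $\{y_i,y_j,y_l\}$. A consistent template exists exactly when the instance has a solution.

*Case 2: there are $t,t'\in T$ with $tt'\ne t't$.* We use $r$ *slots*. Slot $p$ has its own variables $x_{p,v}$, where $v$ ranges over a nonempty subset of $\{0,1\}^4$. For each $p$, include the example whose fields are $t'$ in slot $p$ and $t$ elsewhere, and whose output is $t^{p-1}t't^{r-p}$. By unique factorization over $\{t,t'\}$, the templates consistent with these examples are exactly those of the form $x_{1,v_1}\cdots x_{r,v_r}$.

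We next turn the slip into an equality constraint between distant slots. Let $A,D,Z,i,j,e$ be as in Definition 3.1, and let $U=D^e\in T^b$. Fix factorizations over $T$:
$$A=a_1^0\cdots a_i^0,\quad AD=a_1^1\cdots a_i^1,\quad DZ=a_{i+1}^0\cdots a_{i+j}^0,\quad Z=a_{i+1}^1\cdots a_{i+j}^1.$$
For $\beta\in\{0,1\}^{i+j}$, let $A_\beta$ be the product of the strings $a_l^{\beta_l}$ with $l\le i$, and let $Z_\beta$ be the product of those with $l>i$. Consider the equation
$$A_\beta U^kZ_\beta=AU^kDZ.\tag{1}$$

Choose $k_0$ so that $(k_0-1)|U|$ is at least the absolute difference between $|A_\beta|$ and $|A|$ for every $\beta$. We claim that if (1) holds for some $k\ge k_0$, then it holds for every $k$. Cancel the shorter of $A_\beta,A$ on the left and the shorter of $Z_\beta,DZ$ on the right. This leaves $XU^k=U^kX'$ with $|XU|\le k|U|$. Then $XU$ and $UX$ are prefixes of $U^\infty$ of equal length. Hence $XU=UX$ and $X'=X$, which proves the claim.

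Thus the set $\mathcal S$ of solutions $\beta$ of (1) is the same for all $k\ge k_0$. It contains the all-zero and all-one vectors, whose strings $A_\beta$ differ in length. Choose $\beta^0,\beta^1\in\mathcal S$ with $|A_{\beta^0}|\ne|A_{\beta^1}|$ at minimum Hamming distance, and let $J$ be the set of coordinates where they differ. Since also $|Z_{\beta^0}|\ne|Z_{\beta^1}|$, the set $J$ contains some $l_1\le i$ and some $l_2>i$.

Suppose that $\beta\in\mathcal S$ agrees with $\beta^0$ and $\beta^1$ outside $J$. The length $|A_\beta|$ differs from $|A_{\beta^0}|$ or from $|A_{\beta^1}|$. By minimality,
$$\beta=\beta^0\quad\text{or}\quad\beta=\beta^1.\tag{2}$$

We now reduce from 3-SAT with three distinct variables in each clause and at most four occurrences of each variable, which is NP-complete (Tovey (1984)). Give each Boolean variable a block of $i$ consecutive slots, indexed $1,\dots,i$. Give each clause a block of $j$ consecutive slots, indexed $i+1,\dots,i+j$.

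Place the blocks disjointly, with all variable blocks first. Insert extra slots so that each variable block ends at a multiple of $b$, each clause block starts just after a multiple of $b$, and at least $k_0b$ slots separate the two kinds of blocks. The total number of slots is linear in the size of the formula.

In slot $l_1$ of a variable block, allow only the vectors $0000$ and $1111$. In slot $l_2$ of a clause block, allow only the vectors whose first three bits satisfy the clause when read as values of its three variables. Allow all vectors in the other slots.

Suppose that the $f$-th occurrence of a Boolean variable $y$ is as the $g$-th variable of a clause $C$. The two blocks are separated by $kb$ slots for some $k\ge k_0$. Add an example with the following fields.

- In slot $l$ of either block, the field with vector $v$ is $a_l^{\beta^\sigma_l}$. Here $\sigma$ is bit $f$ of $v$ in the block of $y$, and bit $g$ of $v$ in the block of $C$.
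- The slots between the blocks hold the $kb$ factors of $U^k$, independently of $v$.
- All other fields are $t$.

The output is $t^pAU^kDZt^{p'}$, where $p$ slots precede the first block and $p'$ slots follow the second. By (2), a template $x_{1,v_1}\cdots x_{r,v_r}$ is consistent with this example exactly when the bits $\sigma$ are equal in all slots indexed by $J$.

A consistent template therefore gives a satisfying assignment through the slots $l_1$ and $l_2$. Conversely, given a satisfying assignment, choose four copies of the value of $y$ throughout the block of $y$. Throughout the block of $C$, choose the values of its three variables followed by $0$. Any choice in the extra slots then gives a consistent template. ∎

## 7. Hardness of prediction

This section shows that, for every type in class III, concatenation can compute any Boolean function of a few bits while revealing only its value. Again, regularity is not needed.

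Let $T$ be in class III. Choose $w\in T^a\cap T^{a+\delta}$ with $\delta\ge1$, and choose $t,t'\in T$ with $tt'\ne t't$. Choose $g\ge0$ and $m\ge1$ with $a+2+g=m\delta$. The strings
$$\alpha=w\,t\,t'\,t^g,\qquad \beta=w\,t'\,t\,t^g$$
are distinct and of equal length, and both lie in $T^{m\delta}\cap T^{(m+1)\delta}$. Fix these four factorizations, and let $T_0\subseteq T$ be the finite set of their factors.

For $y\in\{0,1\}^n$, let $u(y)$ be the record with one field for each triple $(i,v_0,v_1)\in\{1,\dots,n\}\times T_0\times T_0$. The value of this field is $v_{y_i}$. A map from $\{0,1\}^n$ to strings is *definable* if it equals $y\mapsto\pi(u(y))$ for some template $\pi$. Constants in $\{\alpha,\beta\}^+$ are definable, and so are concatenations of definable maps. A *literal* is $y_i$ or $1-y_i$.

**Lemma 7.1.** *For every $G\in\{\alpha,\beta\}^+$ and every literal $z$, the map $y\mapsto G^{m+z}$ is definable.*

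**Proof.** Let $G$ be a product of $b$ strings from $\{\alpha,\beta\}$. Use the longer factorizations of $\alpha$ and $\beta$ in $G^m$, and the shorter ones in $G^{m+1}$. Both strings become products of $bm(m+1)\delta$ elements of $T_0$. Each pair of corresponding factors is supplied by one field of $u(y)$. ∎

Let $G,B\in\{\alpha,\beta\}^+$ be distinct and of equal length. The pair $(G,B)$ *encodes* a Boolean function $f$ if the map with value $G$ where $f=0$ and value $B$ where $f=1$ is definable. Put $H=2m+2$.

**Lemma 7.2.** *Let $\nu=z_1+\dots+z_K$ be a sum of literals, with repetitions allowed. Suppose that $(G,B)$ encodes the indicator function of $\nu=j$ for each $j=0,\dots,K$. Put*
$$p=HK(m+1)+m,\qquad G'=G^pBG^{p+1},\qquad B'=G^{p+1}BG^p.$$
*Then $(G',B')$ encodes $e(\nu,z)$ for every literal $z$ and every function $e:\{0,\dots,K\}\times\{0,1\}\to\{0,1\}$. Moreover, $|G'|=H(HK+1)|G|$.*

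**Proof.** Let $C_j(y)$ be $B$ if $\nu=j$ and $G$ otherwise. Consider the map
$$\prod_{i=1}^K\bigl(G^{m+1-z_i}\bigr)^H\ \cdot\ \prod_{j=0}^K\Bigl(G^{m+e(j,z)}\,C_j\,G^{m+1-e(j,z)}\Bigr)\ \cdot\ \prod_{i=1}^K\bigl(G^{m+z_i}\bigr)^H.$$
For fixed $j$, the function $e(j,z)$ is a constant or a literal. The map is therefore definable by Lemma 7.1.

Its value consists of copies of $G$ and a single $B$, which comes from $C_\nu$. Each term of the middle product consists of $H$ such copies. Writing $e=e(\nu,z)$, the number of copies of $G$ before $B$ is
$$H\bigl(K(m+1)-\nu\bigr)+H\nu+m+e=p+e.$$
The number after $B$ is
$$m+1-e+H(K-\nu)+H(Km+\nu)=p+1-e.$$
So the value is $G'$ if $e=0$ and $B'$ if $e=1$. These strings are distinct, because $G\ne B$ and $|G|=|B|$. Their length is $(2p+2)|G|=H(HK+1)|G|$. ∎

A *$k$-junta* is a Boolean function that depends on at most $k$ of its $n\ge k$ variables.

**Lemma 7.3.** *For every $k\ge1$, there is a pair $(G,B)$ that encodes all $k$-juntas and satisfies $|G|\le H^{2k+2}2^kk!\,|\alpha|$. It depends only on $T$ and $k$, and is computable in time polynomial in this bound.*

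**Proof.** The pair $(\alpha,\beta)$ encodes the constant functions. If a pair encodes every function of every sum of $K$ literals, then Lemma 7.2 gives a pair that does so for sums of $K+1$ literals. After $k$ steps we have a pair of length at most $H^{2k}k!\,|\alpha|$ that encodes all conjunctions of $k$ literals.

Let $f$ depend only on $y_{i_1},\dots,y_{i_k}$. Put $\nu=\sum_{l=1}^k2^{l-1}y_{i_l}$, a sum of $2^k-1$ literals. Each condition $\nu=j$ is a conjunction of $k$ literals, and $f$ is a function of $\nu$. One more application of Lemma 7.2 encodes $f$ and multiplies the length by at most $H^22^k$. The resulting pair does not depend on $f$. ∎

Since fields are nonempty, the templates obtained in this way have length at most $|G|$.

**Theorem 7.4.** *Let $T$ be in class III.*

1. *No reliable predictor for $T$ has a polynomial bound on its abstentions, whatever its running time.*
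2. *If $T$ is predictable in time $\tau(N)$, then $k$-juntas on $n$ variables are predictable in time $\tau(N)\cdot\mathrm{poly}(N)$, where $N=O(n)+k^{O(k)}$.*

**Proof.** Fix $k$, and take $(G,B)$ from Lemma 7.3.

For the first statement, let the target be a template that encodes the constant $0$. Present $u(y)$ once for each $y$ with exactly $k$ ones. When $u(y)$ arrives, consider a template that encodes the conjunction of the $k$ variables equal to $1$ in $y$. It agrees with all earlier examples, but gives $B$ on $u(y)$, where the target gives $G$. A reliable predictor must therefore abstain. This forces $\binom nk$ abstentions with $O(n)$ fields and a target whose length is bounded independently of $n$. Since $k$ is arbitrary, no polynomial bound exists.

For the second statement, replace each example $(y,f(y))$ by $(u(y),G)$ or $(u(y),B)$, according to its label. These are positive examples of a single template. Run the predictor for $T$, and answer $1$ exactly when it outputs $B$. ∎

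We now state the assumption on LWE (Regev (2009)). For a dimension $\lambda$, let $q$ be the least prime with $q\ge\lambda^2$. An LWE sample for a uniformly chosen secret $\sigma\in\mathbb Z_q^\lambda$ is a pair $(a,\langle a,\sigma\rangle+e)$. Here $a$ is uniform in $\mathbb Z_q^\lambda$, and $e$ is a centered Gaussian of standard deviation $\lambda$, rounded to an integer.

**Assumption $\mathrm{LWE}_\gamma$.** No randomized algorithm running in time $2^{O(\lambda^\gamma)}$ distinguishes a source of LWE samples from a source of uniform samples with advantage $1/10$ for all large $\lambda$.

**Corollary 7.5.** *Assume $\mathrm{LWE}_\gamma$ with $1/2<\gamma<1$. Then no type in class III is predictable in time $\exp((\log N)^\theta)$ for any $\theta<2\gamma$. In particular, none is predictable in polynomial time.*

**Proof.** Divide the $\lambda$ coordinates into at most $\lceil\sqrt\lambda\rceil$ groups of size at most $\lceil\sqrt\lambda\rceil$. For $(a,b)\in\mathbb Z_q^\lambda\times\mathbb Z_q$, let $y(a,b)$ list in binary the residue $b$ and all residues $\langle a_I,v\rangle$, where $I$ is a group and $v\in\mathbb Z_q^I$. Its length is $n=2^{O(\sqrt\lambda\log\lambda)}$.

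For a fixed secret $\sigma$, the residue $b-\langle a,\sigma\rangle$ is determined by $b$ and one entry for each group. So the test whether this residue is nearer to $\lfloor q/2\rfloor$ than to $0$ modulo $q$ is a $k$-junta $f_\sigma$ of $y(a,b)$, with $k=O(\sqrt\lambda\log\lambda)$. In Theorem 7.4 we then have $N=2^{O(\sqrt\lambda\log^2\lambda)}$. A predictor for $T$ with the stated running time would predict these juntas in time $2^{O(\lambda^\gamma)}$.

Given a source of samples $(a,b)$, choose an independent random bit $\mu$ for each sample, and form the labeled example
$$\bigl(y(a,\,b+\mu\lfloor q/2\rfloor),\ \mu\bigr).$$
Train the junta predictor on such examples, and accept if it predicts the bit $\mu$ of a fresh one.

For LWE samples, the label agrees with $f_\sigma$ unless $|e|\ge q/4-1$, which has probability $2^{-\Omega(\lambda^2)}$ for each sample. We therefore accept with probability at least $2/3-o(1)$. For uniform samples, the fresh bit is independent of everything the predictor sees, and we accept with probability $1/2$. This contradicts $\mathrm{LWE}_\gamma$. ∎

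## 8. Learnability of typed concatenation rules from positive examples

This section combines the preceding results and applies them to DS-RTEFSs.

**Theorem 8.1.** *Let $T$ be a regular type. Exactly one of the following cases applies, and the case is computable from a finite automaton or a hedge automaton for $T$.*

1. *$T$ has no slip. Then it has an efficient constructive learner and an efficient reliable predictor.*
2. *$T$ has a slip and is ND or commutative. Then it has an efficient reliable predictor. However, $\mathrm{CONS}(T)$ is NP-complete, and there is no efficient constructive learner unless $\mathrm P=\mathrm{NP}$.*
3. *$T$ is neither ND nor commutative. Then $\mathrm{CONS}(T)$ is NP-complete, and no reliable predictor has polynomially many abstentions. If $\mathrm{LWE}_\gamma$ holds for some $\gamma>1/2$, then $T$ is not predictable in polynomial time.*

**Proof.** The division into cases follows from Lemma 3.2, and its computability from Proposition 4.4. The positive statements are Theorems 5.1 and 5.2.

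A consistent template is no longer than any output, so $\mathrm{CONS}(T)$ is in NP. It is NP-hard in the last two cases by Theorem 6.1. An efficient constructive learner would decide it in polynomial time: run the learner within its time bound and check its last template.

The remaining statements are Theorem 7.4 and Corollary 7.5. ∎

Recall that $TE_k^m$ in Sugimoto (2009) is the class of translations defined by DS-RTEFSs with at most $k$ clauses and at most $m$ atoms in each body. The lengths of the heads are not bounded.

**Corollary 8.2.** *Assume $\mathrm{LWE}_\gamma$ for some $\gamma>1/2$. Then the functional translations in $TE_4^2$ are not predictable in time polynomial in the sizes of the target and the examples.*

**Proof.** The type $DS^+$ is in class III. We may restrict its templates to those with $i_1<\dots<i_r$: repeat each record $N$ times, and take the $j$-th variable from the $j$-th copy.

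Write $x^+$ for variables of type $DS^+$, and let the other variables have type $DS^1$. For such a template, consider
$$\Gamma=\left\{\begin{array}{l}
q_0(x^+,y^+)\leftarrow q_1(x^+,z^+),\ q_2(z^+,y^+);\\
q_1(x_1\cdots x_n,\ x_{i_1}\cdots x_{i_r})\leftarrow;\\
q_2([_ax^+]_a,\ x^+)\leftarrow;\\
q_2(x_1^+x_2^+,\ y_1^+y_2^+)\leftarrow q_2(x_1^+,y_1^+),\ q_2(x_2^+,y_2^+)
\end{array}\right\}.$$
These clauses satisfy Definition 6.1 of Sugimoto (2009). The predicate $q_1$ selects elements, and $q_2$ removes the outer brackets of each selected element. Hence $\Gamma$ defines a function, which maps $[_au_1]_a\cdots[_au_n]_a$ to $u_{i_1}\cdots u_{i_r}$. A polynomial-time predictor for these translations would contradict Theorem 8.1. ∎

## 9. Conclusion

We have classified the regular types by the complexity of learning concatenation rules over them from positive examples. Unless $\mathrm P=\mathrm{NP}$, a rule can be constructed efficiently exactly when the type has no slip. Outputs can be predicted efficiently and reliably exactly when the type is numerically decipherable or commutative. Under the stated LWE assumption, the same condition characterizes polynomial-time prediction from random examples. The two types used in DS-RTEFSs lie at opposite ends of this classification, with $DS^1$ in class I and $DS^+$ in class III.

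The classification concerns constant-free rules with one common type. It remains open to extend it to rules with several unrelated types and arbitrary constants, and to recursive rules. The exact complexity of prediction in class III is also open.
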